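# A short convergence proof for payoff-based learning, with an application to traffic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoff-based learning procedure of Cominetti, Melo and Sorin is revisited. Their main theorem states that when the expected payoff map is a contraction for the maximum norm, its fixed point is a global attractor for the adaptive dynamics and the almost sure limit of the learning process. A short proof is given under the original hypotheses. Adding the tail of the noise series to the state shows directly that the limit superior $L$ of the error satisfies $L\le\rho L$ with $\rho<1$. No result on stochastic algorithms is used. The convergence theorem for traffic games is then obtained from a variance bound, without a potential function.

*Keywords:* Games; Learning; Contractions; Almost sure convergence; Congestion games

## 1. Introduction

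A basic question about learning in games is whether players who see nothing but their own payoffs can settle on an equilibrium. Cominetti, Melo and Sorin (2010), hereafter CMS, studied a procedure in which each player keeps an estimate for every move, draws a move according to these estimates, and averages the resulting payoff into the estimate for that move. Their main result (CMS, Theorem 4) gives convergence of this process, and of an associated differential equation, when expected payoffs depend on the estimates through a contraction for the maximum norm. Their proof differentiates a nonsmooth Lyapunov function along the differential equation. It then passes to the random process through the theory of asymptotic pseudotrajectories and internally chain transitive sets, quoting five results from Benaïm (1999).

More elementary routes come from the literature on Q-learning. The procedure is an asynchronous stochastic approximation of the kind treated by Tsitsiklis (1994) and Jaakkola et al. (1994); see Funai (2019) for this viewpoint in games. These proofs have two stages. A noise lemma first shows that an auxiliary linear recursion, driven by the noise alone, tends to zero. The iterates are then compared with this recursion, which Tsitsiklis does by induction over shrinking boxes. The leanest form of the comparison known to us subtracts the auxiliary recursion from the state and studies an inexact fixed point iteration for the difference (Bravo and Cominetti, 2024; see also Chandak, 2026, for finite-time bounds). The recent exposition of Belomestny et al. (2026) also goes through a noise lemma. A different route constructs a smooth substitute for the norm, derives a drift inequality from a second order expansion (Chen et al., 2020), and can be completed by the theorem of Robbins and Siegmund (1971).

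Here we show that one stage is enough: the whole of the almost sure convergence can be proved for the price of the noise lemma. The weighted noise terms form a convergent series. After the tail of this series is added to the state, each iterate is a convex combination of the previous one and of a point whose error is at most $\rho$ times the current error, up to a vanishing term. Taking the limit superior ends the proof. There is no auxiliary noise recursion, induction over boxes, smoothing of the norm or comparison with the differential equation. Nor do we need to control how often each move is actually played.

The ingredients have earlier sources. Correcting the state by a tail of the noise is a classical device (Kushner and Yin, 1997; Delyon et al., 1999). The closest use we know is in Bravo and Cominetti (2024), where, in a case with absolutely summable noise, the tail is added to the auxiliary recursion rather than to the state. Absorbing the updating probabilities into the mean operator is familiar for Q-learning (Chen et al., 2021), and our contraction factor corresponds to the decay rate found by CMS. What we contribute is the shorter argument obtained by combining these devices.

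Section 2 recalls the model, proves the convergence theorem, and verifies its hypothesis for the Logit rule with a constant four times better than that of CMS (Proposition 5). Section 3 shows that their global convergence theorem for traffic games (CMS, Theorem 10) then becomes a special case.

## 2. Convergence of payoff-based learning

### 2.1. The learning model

Each player $i\in\mathcal P=\{1,\dots,N\}$ has a finite set of moves $S^i$ and a payoff function $G^i:\prod_jS^j\to\mathbb R$, extended multilinearly to mixed strategies. A state is a point $x\in\Omega=\prod_i\mathbb R^{S^i}$, whose coordinate $x^{is}$ is the *perception* that player $i$ has of move $s$. Throughout, $\|\cdot\|$ is the maximum norm on $\Omega$. At state $x$, player $i$ uses the mixed strategy $\sigma^i(x^i)$. We only assume that $\sigma^i$ is continuous with strictly positive components $\sigma^{is}$.

Fix any initial state $x_1$. At stage $n$ the players draw moves $s^i_n$ with laws $\sigma^i(x^i_n)$, independently given the past. The *learning process* is

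$$
x_{n+1}=(1-\gamma_n)x_n+\gamma_nw_n,\qquad
w_n^{is}=\begin{cases}G^i(s,s_n^{-i})&\text{if } s=s_n^i,\\ x_n^{is}&\text{otherwise,}\end{cases}
\tag{1}
$$

where $\gamma_n\in(0,1]$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

Define the expected payoff map $C:\Omega\to\Omega$ by $C^{is}(x)=G^i\big(s,(\sigma^j(x^j))_{j\ne i}\big)$. Distinguishing whether or not player $i$ draws $s$, we see that the conditional expectation of $w_n$ given the past is $W(x_n)$, where

$$
W^{is}(x)=\sigma^{is}(x^i)\,C^{is}(x)+\big(1-\sigma^{is}(x^i)\big)\,x^{is}.
\tag{2}
$$

The *adaptive dynamics* are $\dot x^{is}=\sigma^{is}(x^i)[C^{is}(x)-x^{is}]$, that is,

$$
\dot x=W(x)-x.
\tag{3}
$$

As $W$ is continuous, local solutions exist from every initial state and can be continued as long as they stay bounded. Our estimates apply to every solution, so uniqueness is not needed. A rest point is a *global attractor* if it is Lyapunov stable and all solutions converge to it, uniformly over bounded sets of initial states.

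### 2.2. The rest point and the averaged map

Suppose that $C$ is a contraction with constant $\ell\in[0,1)$. By Banach's theorem it has a unique fixed point $\bar x$, which is the only rest point of (3). The map $W$ also moves points closer to $\bar x$.

**Proposition 1.** *For each closed ball $B$ centered at $\bar x$ there is $\rho\in[0,1)$ such that*

$$
\|W(x)-\bar x\|\le\rho\,\|x-\bar x\|\qquad\text{for all }x\in B.
\tag{4}
$$

**Proof.** By compactness, all the $\sigma^{is}(x^i)$ are at least some $\varepsilon>0$ on $B$. Since $\|C(x)-\bar x\|\le\ell\|x-\bar x\|$, formula (2) gives

$$
|W^{is}(x)-\bar x^{is}|\le\big[1-(1-\ell)\sigma^{is}(x^i)\big]\|x-\bar x\|,
$$

so we may take $\rho=1-(1-\ell)\varepsilon$. □

### 2.3. Global attractor and almost sure convergence

We use two textbook facts. The first is that a series of real martingale differences converges almost surely if the sum of their variances is finite (Williams, 1991, §12.1). The second is Grönwall's inequality: if $z$ is continuous and $z(t)\le z(0)+a\int_0^tz(\tau)\,d\tau$ on $[0,T)$, with $a\ge0$, then $z(t)\le z(0)e^{at}$ on $[0,T)$.

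**Theorem 2** (CMS, Theorem 4). *Let $C$ be a contraction for the maximum norm, with fixed point $\bar x$. Then the process* (1) *tends to $\bar x$ almost surely, and $\bar x$ is a global attractor for* (3).

**Proof.** Subtracting $\bar x^{is}$ from the perception $x^{is}$ and from the payoffs $G^i(s,\cdot)$, and shifting the argument of $\sigma^i$ accordingly, we may assume $\bar x=0$. Let $B=\{\|x\|\le R\}$, where $R$ is any bound for the norm of the initial state and the absolute values of the payoffs. Take $\rho$ as in (4).

*Learning process.* By induction, $x_n$ and $w_n$ lie in $B$. Thus the martingale differences $\gamma_n[w_n-W(x_n)]$ have norm at most $2R\gamma_n$, and their series converges almost surely, coordinate by coordinate. Fix a sample path on which it converges, and put

$$
r_n=\sum_{k\ge n}\gamma_k[w_k-W(x_k)],\qquad y_n=x_n+r_n.
$$

Adding the identity $r_{n+1}=r_n-\gamma_n[w_n-W(x_n)]$ to (1) cancels $w_n$ and leaves

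$$
y_{n+1}=(1-\gamma_n)\,y_n+\gamma_n\,[W(x_n)+r_n].
\tag{5}
$$

Since $r_n\to0$, we have $L:=\limsup\|x_n\|=\limsup\|y_n\|\le R$. Let $c>\rho L$. By (4), the bracket in (5) has norm at most $c$ for all $n$ from some $m$ on. For these $n$,

$$
\|y_{n+1}\|-c\;\le\;(1-\gamma_n)\big(\|y_n\|-c\big)\;\le\;\cdots\;\le\;\big(\|y_m\|-c\big)\prod_{k=m}^n(1-\gamma_k).
$$

The product tends to $0$ because $\sum_k\gamma_k=\infty$, so $L\le c$. Hence $L\le\rho L$, which forces $L=0$.

*Adaptive dynamics.* A solution of (3) satisfies $e^tx(t)=x(0)+\int_0^te^\tau W(x(\tau))\,d\tau$. Proposition 1 implies $\|W(x)\|\le\|x\|$ on all of $\Omega$, so Grönwall's inequality for $z(t)=e^t\|x(t)\|$, with $a=1$, gives $\|x(t)\|\le\|x(0)\|$. The solution therefore stays in $B$ and extends to all $t\ge0$. We may now take $a=\rho$, which yields

$$
\|x(t)\|\le e^{-(1-\rho)t}\,\|x(0)\|.
$$

This holds for every $x(0)\in B$, and $R$ can be arbitrarily large, so $0$ is a global attractor. □

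Although $y_n$ depends on future moves, this causes no difficulty, because everything after its definition takes place on a fixed sample path. The noise lemma of the two-stage proofs corresponds to the case $W\equiv0$ of the first part. A general $W$ only requires taking $c>\rho L$ instead of $c>0$, which is why no second stage is needed.

**Remark.** Even the martingale convergence theorem can be avoided, at the cost of the following computation. Keep $\bar x=0$, choose an even $p\ge 2$ with $\rho^p\dim\Omega\le\frac12$, and let $V(x)=\sum_{i,s}(x^{is})^p$. By convexity and (4), for $x\in B$,

$$
\langle\nabla V(x),W(x)-x\rangle\le V(W(x))-V(x)\le-\tfrac12V(x).
$$

As $\|x_{n+1}-x_n\|\le2R\gamma_n$, Taylor's formula on $B$ gives a constant $K$ with

$$
\mathbb E V(x_{n+1})\le\mathbb E V(x_n)-\tfrac12\gamma_n\mathbb E V(x_n)+K\gamma_n^2 .
$$

Summing shows that $\sum_n\gamma_nV(x_n)$ has finite expectation, hence is almost surely finite. For a coordinate $u_n=x_n^{is}$, Taylor's formula also gives a constant $K'$ with

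$$
|u_{n+1}^{p+1}-u_n^{p+1}|\le K'(\gamma_nu_n^p+\gamma_n^2).
$$

The right side is almost surely summable and $p+1$ is odd, so $u_n$ converges. Its limit is $0$, since $\sum_n\gamma_nu_n^p<\infty$ while $\sum_n\gamma_n=\infty$. The use of $p$-norms as Lyapunov functions follows Borkar and Soumyanath (1997), and passing to the next power is a discrete version of an argument of Tao (1997).

### 2.4. The Logit rule

We now verify the contraction hypothesis when

$$
\sigma^{is}(x^i)=\frac{\exp(\beta_ix^{is})}{\sum_{a\in S^i}\exp(\beta_ix^{ia})},\qquad\beta_i>0.
\tag{6}
$$

Put $\omega=\max_i\sum_{j\ne i}\beta_j$. Let $\theta\ge0$ be such that $|G^i(s,u)-G^i(s,v)|\le\theta$ for all $i$ and $s$, whenever the profiles $u,v$ differ in the move of just one opponent. CMS (Proposition 5) obtain a contraction for $\omega\theta<\frac12$.

**Proposition 3.** *For the rule* (6), *the map $C$ is Lipschitz with constant $\omega\theta/2$. In particular, Theorem 2 applies whenever $\omega\theta<2$.*

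**Proof.** Fix $i$, $s$ and $j\ne i$. Write $C^{is}(x)=\sum_{t\in S^j}\sigma^{jt}(x^j)A^t$, where $A^t$ is the expected payoff of $i$ when she plays $s$ and $j$ plays $t$. The numbers $A^t$ do not depend on $x^j$ and lie in an interval of length $\theta$. Differentiating (6), we find

$$
\sum_{t\in S^j}\Big|\frac{\partial C^{is}}{\partial x^{jt}}(x)\Big|
=\beta_j\sum_{t\in S^j}\sigma^{jt}(x^j)\,\big|A^t-C^{is}(x)\big|\le\frac{\beta_j\theta}{2}.
$$

Indeed, the last sum is the mean absolute deviation of $A^t$ under $\sigma^j(x^j)$. It is at most the standard deviation, which is at most $\theta/2$ because the variance does not exceed the second moment about the midpoint of the interval. Since $C^{is}$ does not depend on $x^i$, summing over $j\neq i$ gives $\|\nabla C^{is}\|_1\le\omega\theta/2$. The mean value theorem concludes. □

The factor $\frac12$ is the known sharp sensitivity of the Logit map; see Xie et al. (2026, Lemma 35) for a total variation form and Wang (2026) for a Euclidean one.

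## 3. The case of traffic games

In the traffic game, $N\ge2$ drivers choose from a finite set $\mathcal R$ of parallel routes according to (6). A driver on route $r$ receives $-c^r_u$ when the route carries $u$ drivers, where $c^r_1\le\dots\le c^r_N$. Let

$$
\delta=\max\{c^r_u-c^r_{u-1}:\ r\in\mathcal R,\ 2\le u\le N\}.
$$

CMS reach the following threshold by constructing a potential function and estimating its second derivatives. Proposition 3 makes this construction unnecessary for convergence.

**Theorem 4** (CMS, Theorem 10). *If $\omega\delta<2$, the dynamics* (3) *of the traffic game have exactly one rest point. It is a global attractor and the almost sure limit of the process* (1).

**Proof.** When one opponent switches route, the load on a driver's route changes by at most one, so her payoff changes by at most $\delta$. Apply Proposition 3 with $\theta=\delta$, and then Theorem 2. □

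The constant $2$ cannot be increased in either statement, as the $2\times2$ game studied by Dumett and Cominetti (2018) shows. Take two identical routes and two drivers with a common parameter $\beta$, so that $\omega=\beta$. Then $C$ depends only on the differences $d^i=x^{i1}-x^{i2}$, and rest points correspond to the solutions of $d^i=-\delta\tanh(\beta d^j/2)$ for $j\ne i$. If $\beta\delta>2$, the equation $d=\delta\tanh(\beta d/2)$ has a root $d>0$. The pairs $(0,0)$, $(d,-d)$ and $(-d,d)$ then give three distinct rest points.
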